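# Modeling Genetic Algorithms with Populations Much Smaller than the Search Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vose proved that, for a fixed search space and growing population size, the steady state of random heuristic search concentrates at the root of the minimum cost tributary. This theorem is extended to populations far smaller than the search space. For a space of $n$ elements, a population of size $\kappa^{O(1)}(\ln n)^2$ suffices, where $\kappa$ is a condition number of the infinite-population model that is finite under Vose's hypotheses. For the simple genetic algorithm with weak selection, $\kappa$ is bounded and the root is identified, without appeal to any conjecture.

**Keywords**

Markov chain, population size, relative entropy, steady state distribution.

## 1. Introduction

Nix and Vose (1992) described the simple genetic algorithm by a Markov chain whose transitions are built from the infinite-population model. Vose (1995, Theorem 6.3) then determined where that chain spends its time. He assumed that the model has a Lyapunov function, that its fixed points are hyperbolic, and that a certain weighted graph on the stable fixed points has a unique cheapest spanning intree, or *tributary*. As the population size $r$ grows, the steady-state distribution converges to point mass at the root of that tree.

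The theorem belongs to the theory of Freidlin and Wentzell (1998), developed in discrete time by Kifer (1990). That theory admits more general attractors, and later work gives finer reductions to finite chains (Berglund, 2023). In these results the underlying system stays fixed while the noise vanishes.

For genetic algorithms this is a serious restriction. Vose's estimates lose a factor equal to the number of possible populations, which is negligible only when $r$ greatly exceeds the size $n$ of the search space. For strings of length $\ell$, that means $r\gg2^\ell$. A population of that size could enumerate the space.

Results for smaller populations concern other questions. Rabani, Rabinovich, and Sinclair (1998) showed that polynomial populations simulate crossover without selection. Cerf (1998) and de Silva and Suzuki (2005) located the steady state for fixed $r$, in the limit of rare mutation and strong selection. On the negative side, Arora, Rabani, and Vazirani (1994) proved that simulating general quadratic systems is PSPACE-complete. Some stability hypothesis is therefore to be expected if a small population is to behave like an infinite one.

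The result of this paper is that a stability hypothesis is enough. Suppose that the infinite-population model singles out its root $\omega$ in a manner that survives errors of size $1/\kappa$ (Definition 4.1). Then, as soon as
$$r\ge\kappa^{a}(\ln n)^2,$$
where $a$ is an absolute constant, the steady-state population average of any given bounded function is close to its average under $\omega$, except with probability $e^{-r/(20\kappa^2)}$ (Theorem 6.1).

Vose's hypotheses make $\kappa$ finite, so his theorem is a corollary. If they hold uniformly over a family of search spaces, $\kappa$ does not depend on $n$. For the simple genetic algorithm with weak selection, $\kappa$ is bounded directly in terms of the objective function (Theorem 7.1). This gives multimodal examples in which populations polynomial in $\ell$ suffice.

The proof replaces the counting of populations by conditioning on a few sampled individuals. That device, known as pinning, is due to Montanari (2008) and Raghavendra and Tan (2012). Jain, Koehler, and Risteski (2019) used it to bound the error of mean-field approximations. Here it is applied to whole histories of the chain, conditioned on rare events. It is combined with the balance of flux across cuts, whose role in determining steady states is developed by Puhalskii (2020).

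## 2. Random Heuristic Search

This section fixes notation, following Vose (1995), and isolates the property of genetic operators on which the analysis depends.

Let $\Omega$ have $n\ge2$ elements and let $\Lambda$ be the simplex of probability vectors on $\Omega$. A population of size $r$ is represented by its vector of proportions. Given a heuristic $\mathcal G:\Lambda\to\Lambda$, the population $X_{t+1}$ consists of $r$ independent samples from $\mathcal G(X_t)$. The symbol $\pi$ denotes any stationary distribution of this chain.

The norm $\|\cdot\|$ is the $\ell_1$ norm. An *observable* is a vector $g\in[-1,1]^\Omega$. Relative entropy is denoted by $D(\cdot\,|\,\cdot)$, and the cost of a step from $x$ to $y$ is
$$\alpha_{x,y}=D(y\,|\,\mathcal G(x)).$$
Standard properties of entropy are used freely (Cover & Thomas, 2006). Among them are Pinsker's inequality $\|y-q\|^2\le2D(y|q)$ and the variational formula
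$$D(y|q)=\sup_\theta\,\{\theta^Ty-\ln (e^\theta)^Tq\},\tag{1}$$
where exponentials, and later products and quotients, of vectors are taken componentwise.

When $r\ll n$, every population may be at distance nearly 2 from a given fixed point. Closeness of a population to a fixed point will therefore be expressed through observables.

A heuristic is *$k$-parent* if it draws $k$ independent individuals from $x$ and produces a child from them by a fixed random rule. Say that $\mathcal G$ has *sampling constant* $\kappa$ if, for every $\lambda\in(0,1)$, it is uniformly within $\lambda$ of a $k$-parent heuristic with $k\le\kappa/\lambda^2$.

LEMMA 2.1: *Every Lipschitz heuristic has a finite sampling constant. A simple genetic algorithm with proportional selection and fitness values in $[1,R]$ has sampling constant $10R$, for any string length, crossover, and mutation.*

PROOF: Applying $\mathcal G$ to the empirical distribution of $k$ draws is a $k$-parent rule. Its error is at most the Lipschitz constant times $\sqrt{n/k}$.

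For the genetic algorithm, select each of the two parents by rejection sampling, with acceptance probability equal to fitness divided by $R$. Stop after $\lceil R\ln(4/\lambda)\rceil$ trials. Each parent fails to be selected with probability at most $\lambda/4$, so the error is at most $\lambda$. □

## 3. The Finite-Population Model

This section shows how a random history of finite populations gives rise to a deterministic path in $\Lambda$. The first lemma says that, after a mild reweighting, $\mathcal G$ nearly commutes with expectation.

LEMMA 3.1: *Let $\mathcal G$ have sampling constant $\kappa\ge2$, let $0<\lambda\le1/2$, and let $X_1,\dots,X_m$ be random points of $\Lambda$ with any joint law. There is a law $P'$, having density at most $e^K$ with respect to the given one, where*
$$K=17\kappa^2m^2\lambda^{-8}(\ln n)^2,$$
*such that the means $x_v=\mathcal E'X_v$ satisfy, for every $v$ and every observable $g$,*
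$$\|\mathcal E'\mathcal G(X_v)-\mathcal G(x_v)\|\le3\lambda,\qquad \mathcal E'|g^T(X_v-x_v)|\le\lambda,\qquad \mathcal E'|g^T(\mathcal G(X_v)-\mathcal G(x_v))|\le4\lambda .$$

PROOF: Let $\mathcal G_k$ be a $k$-parent heuristic within $\lambda$ of $\mathcal G$, and put $q=2k\le2\kappa/\lambda^2$. Given the $X_v$, draw $I_1,I_2,\dots\in\Omega^m$ independently from $X_1\otimes\dots\otimes X_m$.

Let $h_j$ be the conditional entropy of $I_{j+1}$ given $I_1,\dots,I_j$. By exchangeability, $h_j$ is nonincreasing, and it lies in $[0,m\ln n]$. Hence some multiple $j$ of $q$ satisfies
$$j\le4q^2m\lambda^{-4}\ln n,\qquad h_j-h_{j+q}\le\lambda^4/(4q).$$

Put $Z=(I_1,\dots,I_j)$. Given $Z$, consider the relative entropy of the law of $(I_{j+1},\dots,I_{j+q})$ with respect to the product of its $q$ marginals. Its expectation is
$$\sum_{i=0}^{q-1}(h_j-h_{j+i})\le\lambda^4/4 .$$
It is therefore at most $\lambda^4/2$ with probability at least $1/2$. Some value $z$ for which this holds has probability at least $n^{-mj}/2$. Let $P'$ be the law of the $X_v$ given $Z=z$. Its density is at most $2n^{mj}\le e^K$.

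Pinsker's inequality, followed by projection onto coordinate $v$, gives
$$\|\mathcal E'X_v^{\otimes i}-x_v^{\otimes i}\|\le\lambda^2\qquad(i\le2k).$$
The case $i=k$ yields the first assertion, and the case $i=2$ yields the second. For the third, put $u(x)=g^T\mathcal G_k(x)$. The cases $i=k$ and $i=2k$ give $\mathcal E'(u(X_v)-u(x_v))^2\le3\lambda^2$. Replacing $\mathcal G_k$ by $\mathcal G$ adds at most $2\lambda$ to the mean absolute deviation. □

In the next lemma, the subscript $\le i$ denotes the marginal law of the history up to time $i$.

LEMMA 3.2: *Suppose that under a law $P$, for $i\le t<j$ and given the past, $X_{t+1}$ consists of $r$ independent samples from $\mathcal H_t(X_t)$. Then every law $P'$ satisfies*
$$D(P'|P)\ge D(P'_{\le i}|P_{\le i})+r\sum_{t=i}^{j-1}D(\mathcal E'X_{t+1}\,|\,\mathcal E'\mathcal H_t(X_t)).$$

PROOF: If $X$ consists of $r$ samples from $q$, then $\ln\mathcal Ee^{r\theta^TX}=r\ln(e^\theta)^Tq$. By (1), a law with mean $y$ therefore has relative entropy at least $rD(y|q)$ with respect to the law of $X$. Apply this to each term of the chain rule for $D(P'|P)$. Then average over the past, using the joint convexity of $D$. □

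## 4. The Fixed Point Graph

This section defines the condition number and relates it to the hypotheses of Vose's theorem. Only the infinite-population model is involved.

A *path* is a finite sequence in $\Lambda$, and its cost is the sum of the costs of its steps. Let $\rho_{s,s'}$ be the infimum cost of a path from $s$ to $s'$. Vose's *fixed point graph* has the stable fixed points as vertices and the $\rho_{s,s'}$ as edge weights. A *tributary* is a spanning tree with all edges directed toward its root.

Fix an integer $\kappa\ge2$, put $\eta=1/\kappa$, and take radii $\eta\le\delta\le\sigma$. Let $F\subset\Lambda$ consist of at most $\kappa$ points at mutual distances greater than $4\sigma$. These will be fixed points or approximations to them. Let $B_s$ be the closed ball of radius $\delta$ about $s\in F$.

- A step is *resting* if both its ends lie in one ball $B_s$, and *moving* otherwise.
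- An *$\eta$-orbit* is a path satisfying $\|x_{t+1}-\mathcal G(x_t)\|\le\eta$ at every step.
- The *well* of $s$ is the set of points from which every $\eta$-orbit stays within $\sigma$ of $s$.
- The *relaxed cost* of a step from $x$ to $y$ is the infimum of $D(y|q)$ over $q\in\Lambda$ with $\|q-\mathcal G(x)\|\le\eta$. The *relaxed weight* $\rho^\eta_{s,s'}$ is the infimum relaxed cost of a path from $B_s$ to $B_{s'}$.

Relaxed weights allow errors to assist a transition. The next notion allows errors to oppose it.

Let $\theta_0,\dots,\theta_{T-1}$, with $T\le\kappa$, map $\Lambda$ into $[-\ln\kappa,\ln\kappa]^\Omega$. Require that for some observables $g_1,\dots,g_\kappa$,
$$\|\theta_t(x)-\theta_t(y)\|_\infty\le\sum_i|g_i^T(x-y)|.$$
Define the tilted heuristics
$$\mathcal H_t(x)=\frac{e^{\theta_t(x)}\,\mathcal G(x)}{(e^{\theta_t(x)})^T\mathcal G(x)} .$$
The $\theta_t$ form a *steering* from $s$ to $s'$ with *price* $c$ if every path with $x_0\in B_s$ and $\|x_{t+1}-\mathcal H_t(x_t)\|\le\eta$ has $x_T$ in the well of $s'$ and satisfies
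$$\sum_{t<T}D(\mathcal H_t(x_t)\,|\,\mathcal G(x_t))\le c .$$

DEFINITION 4.1: *The heuristic $\mathcal G$ is $\kappa$-conditioned at $(\omega,\sigma)$ if it has sampling constant $\kappa$, and $\delta$ and $F\ni\omega$ can be chosen so that:*

1. *No $\eta$-orbit has more than $\kappa$ moving steps.*
2. *$B_\omega$ lies in the well of $\omega$.*
3. *There is a tributary $t^*$ on $F$, rooted at $\omega$, each of whose edges $s\to s'$ has a steering of price $c_s\le\kappa$. Every tributary on $F$ with a different root has total relaxed weight at least $\eta+\sum_{s\ne\omega}c_s$.*

These conditions persist when $\kappa$ is increased. They imply
$$\rho^\eta_{s,s'}\le c_s\qquad\text{for each edge }s\to s'\text{ of }t^*.\tag{2}$$
Indeed, an orbit of $\mathcal G$ starting in the well of $s'$ meets some ball by condition 1, and that ball can only be $B_{s'}$.

A continuously differentiable heuristic is *normal* if its fixed points are hyperbolic and some continuous $\phi$ satisfies $\phi(\mathcal G(x))>\phi(x)$ whenever $\mathcal G(x)\ne x$. As in Vose's cost estimates, a normal heuristic is taken to map $\Lambda$ into its interior. A family of normal heuristics, on search spaces of any sizes, is *uniformly normal* if the following hold with constants common to the family.

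- Each member has sampling constant $L\ge1$, has at most $L$ fixed points, at mutual distances at least $1/L$, and satisfies $|\ln\mathcal G(x)_j-\ln\mathcal G(y)_j|\le L\|x-y\|$ for all $j$.
- The functions $\phi$ take values in $[0,1]$ and are uniformly equicontinuous. For each $\delta>0$, the gain $\phi(\mathcal G(x))-\phi(x)$ has a positive lower bound over points at distance at least $\delta$ from the fixed points.
- For each $\sigma>0$ there is $\gamma>0$ such that every $\gamma$-orbit starting within $\gamma$ of a stable fixed point stays within $\sigma$ of it.

Any single normal heuristic forms such a family. This follows from compactness, Lemma 2.1, and the fact that $\mathcal G$ contracts a suitable norm near each stable fixed point.

THEOREM 4.2: *Suppose each member of a uniformly normal family has a stable fixed point $\omega$ such that, in the fixed point graph, tributaries rooted elsewhere cost at least $\Delta>0$ more than the minimum. For each $0<\sigma<1/(4L)$ there is a single $\kappa$ such that every member is $\kappa$-conditioned at $(\omega,\sigma)$.*

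PROOF: Let $F$ be the set of all fixed points. All bounds below are uniform over the family. The heuristics are $L$-Lipschitz, and
$$|\alpha_{x,y}-\alpha_{x',y}|\le L\|x-x'\|.\tag{3}$$
In particular, $\rho_{s,s'}\le2L$. Condition 2 holds once $\delta,\eta\le\gamma$.

*Moving steps.* Fix $\delta$. For small $\eta$, a moving step of an $\eta$-orbit starts at least $\delta/(2L)$ from $F$, and so raises $\phi$ by at least some $\xi>0$. Choose much smaller *inner balls* about the fixed points, and then decrease $\eta$, so that two things hold. A step from the inner ball of $s$ is resting, with $\phi$ within $\xi/3$ of $\phi(s)$ at both ends. Every other step raises $\phi$.

Consider successive visits to inner balls, at $s$ and $s'$. If no moving step intervenes, then $s=s'$. Otherwise $\phi(s')>\phi(s)$. Hence at most $L+1$ of the stretches delimited by these visits contain moving steps, and each contains at most $1/\xi$ of them. This proves condition 1.

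By Pinsker's inequality, a path of bounded cost splits into boundedly many $\eta$-orbits. It therefore has boundedly many moving steps. The same is true for bounded relaxed cost, uniformly over all tolerances below $\eta/2$.

*Steerings.* Let $\beta>0$, let $s'$ be stable, and take a nearly optimal path from $s$ to $s'$. Using balls of a small preliminary radius $\delta_1$, delete the points after the first visit to a ball, up to and including the last visit, always retaining the final point of the path. By (3), at most $L$ such deletions add at most $2L^2\delta_1$ to the cost. The resulting path $z_0,\dots,z_T$ has bounded length, since all its steps except possibly the last are moving.

For $0<t<T$, put $q=\mathcal G(z_{t-1})$. The set where $z_t>Rq$ has $z_t$-mass at most $(D(z_t|q)+1)/\ln R$. Condition $z_t$ on the complement of this set, and then mix in $q$ with weight $1/R$. As $R\to\infty$, this moves $z_t$ by $o(1)$ and raises $D(z_t|q)$ by at most $o(1)$. By (3), the new path $z'$ can be made to cost at most $\rho_{s,s'}+\beta/2$.

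The constant tilts $\theta_t=\ln(z'_{t+1}/\mathcal G(z'_t))$ are bounded. The corresponding $\mathcal H_t$ and their costs thus have bounded Lipschitz constants. For small $\delta$ and $\eta$, every steered path ends within $\gamma$ of $s'$, and the price is at most $\rho_{s,s'}+\beta$.

*Relaxed weights.* Take a path from $B_s$ to $B_{s'}$ of relaxed cost at most $2L$, where now $s'$ is arbitrary. Passing to the last visit of each ball in turn extracts at most $L$ subpaths. They consist of moving steps, and each starts in the ball where the preceding one ended. Their lengths are bounded independently of small $\eta$.

Consider a step from $x$ to $y$ charged $D(y|q)$. Some Markov kernel carries $q$ to $\mathcal G(x)$ while displacing mass at most $\eta$. Let $y'$ be the image of $y$ under that kernel. The data processing inequality, applied to the output and to the event of displacement, gives
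$$D(y'|\mathcal G(x))\le D(y|q),\qquad \|y'-y\|\le\frac{2(D(y|q)+1)}{\ln(1/\eta)}.$$
Replace each $y$ by $y'$. Start each subpath at the center of its first ball, and append the center of its last. By (3), this produces a path from $s$ to $s'$ whose cost exceeds the original relaxed cost by at most $2L^2\delta+o(1)$ as $\eta\to0$. Choosing $\delta$ and then $\eta$ small gives $\rho^\eta_{s,s'}\ge\rho_{s,s'}-\beta$.

*Tributaries.* The unstable manifold of an unstable fixed point contains an orbit leading to a fixed point with larger $\phi$. Hence every unstable point has an edge of weight zero to a stable one.

Let $W(s)$ be the least $\rho$-cost of a tributary on $F$ rooted at $s$. Freidlin and Wentzell (1998, Chapter 6, Lemma 4.3) derive two facts from the zero-weight edges and the triangle inequality. For stable $s$, the value $W(s)$ is unchanged if the unstable vertices are omitted. For unstable $s$, it is the minimum of $W(j)+\rho_{j,s}$ over stable $j$.

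Here $\rho_{j,s}\ge\gamma^2/2$, because a path from $j$ to $s$ cannot be a $\gamma$-orbit. Consequently, for all $s\ne\omega$,
$$W(s)\ge W(\omega)+\Delta',\qquad \Delta'=\min\{\Delta,\gamma^2/2\}.$$
Form $t^*$ from a minimum cost tributary of the fixed point graph by attaching the unstable points as leaves at zero cost. Condition 3 follows on taking $\beta=\Delta'/(4L)$ and $\kappa$ large. □

## 5. Transitions Between Fixed Points

This section estimates the stationary flux between points of $F$, in preparation for the main result. Throughout, $\mathcal G$ is $\kappa$-conditioned at $(\omega,\sigma)$, and $P$ is the law of the stationary chain $(X_t)_{t\in\mathbb Z}$. Put
$$C=8\kappa^2,\qquad \beta=\frac{\eta}{6\kappa},\qquad N=(\kappa+1)\bigl(8\kappa^2(C+1)+1\bigr).$$

For distinct $s,s'\in F$, let $g_{ss'}$ be the sign vector of $s-s'$. Define $|x|_*=\max|g_{ss'}^Tx|$, with an empty maximum equal to zero. The *cells*
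$$A_s=\{x:|x-s|_*\le2\sigma\}$$
are disjoint.

Let $p_j(s)$ be the probability that $jN$ given consecutive populations lie in $A_s$, and put
$$w_j(s)=\min\{-r^{-1}\ln p_j(s),\,C\}.$$
Each $w_j(s)$ is nondecreasing in $j$, and their sum over $s$ is at most $\kappa C$. So there is $J$, with $2\le J\le2\kappa C/\beta+2$, such that $w_{J+1}(s)\le w_{J-1}(s)+\beta$ for all $s$. Write $w=w_{J-1}$.

A time has *label* $s$ if the $JN$ populations ending at that time all lie in $A_s$. Let $\Phi(s,s')$ be the probability that time 0 has label $s$ and the next labeled time has label $s'$. By stationarity and recurrence, both $\sum_{s'}\Phi(s,s')$ and $\sum_{s'}\Phi(s',s)$ equal the probability of label $s$. Hence the flux $\Phi$ out of any subset of $F$ equals the flux into it.

Lemma 3.1 will be applied to at most $m=10\kappa JN^2$ populations, with $\lambda=c_0\beta/(\kappa^{10}m)$ for a small absolute constant $c_0$. Both $m$ and $1/\lambda$ are $\kappa^{O(1)}$. Assume from now on that
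$$r\ge\kappa^a(\ln n)^2,$$
with $a$ a large absolute constant. Then $K\le\lambda^2r$, and each factor $\kappa^{O(1)}e^{2K}$ arising below is at most $e^{\beta r}$.

After any such application, the *tracking event*, that $|X_v-x_v|_*\le\eta$ for all $v$, has $P'$-probability at least $3/4$ by Markov's inequality. This has two consequences.

- On the tracking event, $\|x_v-s\|\le\sigma$ implies $X_v\in A_s$.
- If $X_v\in A_s$ almost surely and $x_v\in B_{s'}$, then $|s-s'|_*\le4\sigma$, and so $s'=s$.

LEMMA 5.1: *Suppose that the populations to which Lemma 3.1 is applied include a history whose law is $P$ conditioned on an event $E$. Along that history put $D_t=D(x_{t+1}|\mathcal E'\mathcal G(X_t))$. Then, for every time $i$ of the history,*
$$D(P'_{\le i}|P_{\le i})+r\sum_{t\ge i}D_t\le K-\ln P(E).\tag{4}$$
*The relaxed cost of step $t$ is at most $D_t$. If $D_t\le\eta^2/8$, then $\|x_{t+1}-\mathcal G(x_t)\|\le\eta$. If $P(E)\ge e^{-Cr}$, the path of means has fewer than $N$ moving steps.*

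PROOF: The reweighted history has density at most $e^K/P(E)$ with respect to $P$, so Lemma 3.2 gives (4). The next two assertions follow from $3\lambda\le\eta/2$ and Pinsker's inequality.

If $P(E)\ge e^{-Cr}$, then $\sum D_t\le C+1$. Removing at most $8\kappa^2(C+1)$ steps therefore splits the path into $\eta$-orbits. Condition 1 applies to each of them. □

Define the *value* of an edge $s\to s'$ to be $v(s,s')=w(s)+\rho^\eta_{s,s'}$.

LEMMA 5.2: *The probability that none of the times $1,\dots,JN^2$ has a label is less than $e^{-Cr}$. For $s\ne s'$,*
$$\Phi(s,s')\le(JN^2+1)\,e^K\exp\{-r\min(v(s,s'),C)\}.$$

PROOF: Suppose the first assertion fails. Condition on the event in question and apply Lemma 5.1. Among $x_1,\dots,x_{JN^2}$, some $JN$ consecutive means lie in one ball. On the tracking event this produces a label, which is a contradiction.

For $1\le u\le JN^2$, let $E_u$ be the event that time 0 has label $s$ and time $u$ has label $s'$. If $P(E_u)\ge e^{-Cr}$, condition on it and apply Lemma 5.1. One of the $N$ steps ending at times $-N+1,\dots,0$ is resting, so $x_i\in B_s$ at one of these times. Similarly, $x_j\in B_{s'}$ at some time $j$ in the window defining the second label. The two windows are disjoint, so $j>i$.

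Under $P'$, the first $(J-1)N$ populations of the first window lie in $A_s$, and they precede time $i$. Therefore
$$D(P'_{\le i}|P_{\le i})\ge-\ln p_{J-1}(s)\ge rw(s).$$
Inequality (4) now gives $P(E_u)\le e^{K-rv(s,s')}$. Sum over $u$ and add the probability that no label occurs. □

LEMMA 5.3: *Let $I\subset F$, and let $s\to s'$ be an edge of $t^*$ with $s\in I$ and $s'\notin I$. If $w(s)\le C-\kappa-1$, then some edge from $F\setminus I$ to $I$ has value at most $w(s)+c_s+3\beta$.*

PROOF: By the choice of $J$, we have $p_{J+1}(s)\ge e^{-r(w(s)+\beta)}$. Condition $(J+1)N$ consecutive populations to lie in $A_s$, and call this history the *trunk*.

From each of its last $N$ times, grow a separate *branch* using fresh randomness. A branch samples from the tilted heuristics $\mathcal H_0,\dots,\mathcal H_{T-1}$ of the steering, and then from $\mathcal G$ for $JN$ further generations. Apply Lemma 3.1 to the trunk and all branches together.

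By Lemma 5.1, $x_i\in B_s$ at one of the branching times. Renumber time so that $i=0$. Let $R$ be the law, before reweighting, of the trunk up to time 0 followed by that branch. The reweighted law has density at most $e^K$ with respect to $R$. Put $\theta_t=0$ for $t\ge T$. Lemma 3.2 and Pinsker's inequality give, along the branch,
$$\|x_{t+1}-\mathcal E'\mathcal H_t(X_t)\|\le\sqrt{2K/r}\le2\lambda .$$

In $\mathcal E'\mathcal H_t(X_t)$, first replace $\theta_t(X_t)$ by $\theta_t(x_t)$. Then replace $\mathcal G(X_t)$ by $\mathcal G(x_t)$ in the denominator, and finally in the numerator. Since $e^{\theta_t}$ has entries in $[1/\kappa,\kappa]$, Lemma 3.1 bounds the three errors by $2\kappa\lambda$, $4\kappa^2\lambda$, and $3\kappa^2\lambda$. Thus
$$\|x_{t+1}-\mathcal H_t(x_t)\|=O(\kappa^2\lambda)\le\eta.$$
It follows that $x_T$ lies in the well of $s'$, and that the later means stay within $\sigma$ of $s'$. On the tracking event, time 0 has label $s$ and time $T+JN$ has label $s'$.

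The log likelihood ratio of the steered steps to unsteered ones is $rS$, where
$$S=\sum_{t<T}\Bigl[\theta_t(X_t)^TX_{t+1}-\ln\,(e^{\theta_t(X_t)})^T\mathcal G(X_t)\Bigr].$$
Make the same replacements here, and replace $X_{t+1}$ by $x_{t+1}$ and then by $\mathcal H_t(x_t)$. This gives
$$\mathcal E'\Bigl|S-\sum_{t<T}D(\mathcal H_t(x_t)|\mathcal G(x_t))\Bigr|=O(\kappa^4\lambda)\le\beta/4 .$$

So with $P'$-probability at least $1/2$, both labels occur and $S\le c_s+\beta$. This event has $R$-probability at least $e^{-K}/2$. On it, $dR/dP\le e^{r(c_s+\beta)}/p_{J+1}(s)$. Hence the two labels occur with $P$-probability at least
$$\tfrac12e^{-K}e^{-r(w(s)+c_s+2\beta)}.$$

Whenever they occur, some time in $[0,T+JN)$ has a label in $I$ while the next label is outside $I$. The flux out of $I$ is therefore at least the displayed quantity divided by $T+JN$. An equal flux enters $I$, through at most $\kappa^2$ edges. By Lemma 5.2, one of those edges satisfies $\min(v,C)\le w(s)+c_s+3\beta$. The right-hand side is less than $C$. □

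## 6. Nonasymptotic Approximation

This section proves the main theorem and deduces Vose's theorem from it.

THEOREM 6.1: *There is an absolute constant $a$ with the following property. If $\mathcal G$ is $\kappa$-conditioned at $(\omega,\sigma)$ and $r\ge\kappa^a(\ln n)^2$, then for every stationary distribution $\pi$ and every observable $g$,*
$$\pi\{x:|g^T(x-\omega)|>2\sigma\}\le e^{-r/(20\kappa^2)} .$$

PROOF: It will first be shown that $w(i)\ge\eta/2$ for every $i\in F\setminus\{\omega\}$. Assume $w(i)\le1$, as otherwise there is nothing to prove.

Grow a set $I$ from $\{i\}$ as follows. While some edge of $t^*$ leaves $I$, choose an edge of least value from $F\setminus I$ to $I$, and add its tail to $I$. By Lemma 5.3, each addition raises $\max_Iw$ by at most $\kappa+1$. Inductively, $\max_Iw\le1+\kappa(\kappa+1)\le C-\kappa-1$, so that lemma remains applicable.

Let the successive sets be $I_1\subset\dots\subset I_h$. The chosen edges form a tributary on $I_h$ rooted at $i$. Since no edge of $t^*$ leaves $I_h$, the restriction of $t^*$ is a tributary on $I_h$ rooted at $\omega$.

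Any $j$ of the cuts $I_1,\dots,I_{h-1}$ divide $I_h$ into $j+1$ nonempty parts. At least $j$ edges of the restricted tree therefore cross one or more of them. By Hall's marriage theorem, the $h-1$ cuts can be matched with the $h-1$ edges so that each edge crosses its cut.

Suppose $s\to s'$ is matched with $I_j$. Then the edge chosen at stage $j$ has value at most $w(s)+c_s+3\beta$. This follows from Lemma 5.3 if $s\to s'$ leaves $I_j$, and from (2) if it enters $I_j$.

Sum these inequalities. All terms $w(\cdot)$ cancel except $w(i)$ and $w(\omega)$. Attach the vertices outside $I_h$ by their edges in $t^*$, using (2) again. The result is a tributary on $F$, rooted at $i$, whose relaxed weight is at most
$$\sum_{s\ne\omega}c_s+w(i)-w(\omega)+3\kappa\beta .$$
Condition 3 gives $w(i)\ge\eta-3\kappa\beta=\eta/2$, as required.

Now put $U=JN^2$. By Lemma 5.2 and the bound just obtained, some time in $[1,U]$ has label $\omega$, except with probability at most $e^{-Cr}+U\kappa e^{-r\eta/2}$.

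Let $E_u$ be the event that time $u\in[1,U]$ has label $\omega$ and $|g^T(X_U-\omega)|>2\sigma$. Suppose $P(E_u)\ge e^{-r\eta^2/16}$, and apply Lemma 5.1. Then $\sum D_t\le\eta^2/8$, so the means form an $\eta$-orbit. That orbit meets $B_\omega$ during the window defining the label. By condition 2, $\|x_U-\omega\|\le\sigma$. Consequently
$$\mathcal E'|g^T(X_U-\omega)|\le\sigma+\lambda<2\sigma,$$
which contradicts $P'(E_u)=1$.

The probability in the theorem is thus at most
$$e^{-Cr}+U\kappa e^{-r\eta/2}+Ue^{-r\eta^2/16}.$$
Since $U=\kappa^{O(1)}$, this is at most $e^{-r\eta^2/20}$ when $a$ is large. □

COROLLARY 6.2: *For a family as in Theorem 4.2 and any $\sigma>0$, there is a constant $A$, independent of the member and of its search space, such that $r\ge A(\ln n)^2$ implies*
$$\pi\{x:|g^T(x-\omega)|>\sigma\}\le e^{-r/A}$$
*for every observable $g$.*

PROOF: Combine Theorems 4.2 and 6.1. □

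Taking a family with one member, and letting $g$ range over the coordinate vectors, recovers Theorem 6.3 of Vose (1995).

## 7. The Simple Genetic Algorithm

Bitwise mutation does not give a uniformly normal family as $\ell$ grows. This section verifies Definition 4.1 directly for a simple genetic algorithm, and here the polynomial dependence on $\kappa$ becomes important.

Let $\Omega=\{0,1\}^\ell$, let $f:\Omega\to[0,1]$, and let $0<\mu\le1/2$. The algorithm uses proportional selection with fitness $1+\varepsilon f$, uniform crossover, and bitwise mutation at rate $\varepsilon\mu$.

For $p\in[0,1]^\ell$, let $\Pi(p)\in\Lambda$ be the distribution with independent bits of means $p_i$. On $(0,1)^\ell$ define
$$\Psi(p)=f^T\Pi(p)+\mu\sum_i\ln\bigl(p_i(1-p_i)\bigr).$$
This potential goes back to the diffusion theory of Wright (1937). The near independence of loci under weak selection is also classical (Nagylaki, Hofbauer, & Brunovský, 1999).

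Distances in the cube are Euclidean, and $\operatorname{dist}(p)$ is the distance to the critical set of $\Psi$. Let $M\ge\max\{\ell,1/\mu\}$ be such that:

- $\Psi$ has at most $M$ critical points, at mutual distances at least $1/M$.
- $|\nabla\Psi(p)|\ge\operatorname{dist}(p)/M$ for all $p$.
- The value at a global maximizer $p^*$ exceeds the value at every other critical point by at least $1/M$.

Such an $M$ exists for almost every $f$. To see this, add a linear function of the bits to $f$. For almost all coefficients, the critical points are nondegenerate by Sard's theorem. The maximizer is unique wherever the convex function $\max\Psi$ of those coefficients is differentiable.

THEOREM 7.1: *There are absolute constants $a_1,a_2$ such that, if $0<\varepsilon\le M^{-a_1}$ and $r\ge\varepsilon^{-a_2}$, then for every observable $g$,*
$$\pi\{x:|g^T(x-\Pi(p^*))|>1/M\}\le e^{-r\varepsilon^6/80}.$$

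PROOF: Take
$$\kappa=\lceil\varepsilon^{-3}\rceil,\qquad\delta=\varepsilon^{1/8},\qquad\sigma=1/(5M^2).$$
Let $F$ consist of the images under $\Pi$ of the critical points, and identify each critical point with its image. These images are more than $4\sigma$ apart. By Lemma 2.1 and Theorem 6.1, it suffices to check conditions 1–3.

Write $O^*(\cdot)$ for an upper bound, and $\gtrsim$ for a lower bound, valid up to an absolute power of $M$. Taking $a_1$ large makes each positive power of $\varepsilon$ used below small compared with such factors.

*Linkage.* Let $p(x)$ be the vector of bit frequencies of $x$, and put $d(x)=\|x-\Pi(p(x))\|$. The crossover map $\mathcal C$ is 2-Lipschitz and preserves $p(x)$. Moreover, $\|\mathcal G-\mathcal C\|=O^*(\varepsilon)$.

As in Rabani et al. (1998), a sample from $\mathcal C^t(x)$ copies each bit from an independently and uniformly chosen one of $2^t$ independent ancestors. Given those choices, its distance from $\Pi(p(x))$ is at most $d(x)$ times the number of ancestors supplying two or more bits. Hence $d(\mathcal C^t(x))\le\ell^22^{-t-1}d(x)$.

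Consider blocks of $t_0=\lceil2\log_2M\rceil$ steps. It follows that any path with $\|x_{t+1}-\mathcal G(x_t)\|\le\zeta$ satisfies
$$d(x_t)=O^*\bigl(\varepsilon+\zeta+2^{-t/t_0}d(x_0)\bigr).\tag{5}$$

Let $V(p)=\operatorname{diag}(p_i(1-p_i))$ and $b=V\nabla\Psi$. The field $b$ extends polynomially to the closed cube. Selection changes $p_i$ by $\varepsilon/(1+\varepsilon f^Tx)$ times the covariance of $f$ with bit $i$. Accounting also for mutation,
$$p(\mathcal G(x))=p+\varepsilon b(p)+O^*(\varepsilon^2+\varepsilon d(x)),\qquad p=p(x).\tag{6}$$

*The boundary.* Let $Q=[\mu/4,1-\mu/4]^\ell$. The partial derivatives of $f^T\Pi(p)$ are at most 1 in absolute value. Therefore $p_i\le\mu/4$ implies $\partial_i\Psi\ge1$ and $b_i\ge\mu/4$, and symmetric statements hold near $p_i=1$. Thus $Q$ contains all critical points and is forward invariant under $\dot p=b(p)$.

Define $\psi$ from $\Psi$ by replacing $\ln(u(1-u))$, outside $[\mu/4,1-\mu/4]$, with its tangent lines at the endpoints. Then $\psi=\Psi$ on $Q$. The function $\psi$, its gradient, and the Lipschitz constant of its gradient are all $O^*(1)$. Projection onto $Q$ does not decrease $\psi$. Comparing coordinates shows that $\Gamma=b^T\nabla\psi$ satisfies
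$$\Gamma\ge\nabla\psi^TV\nabla\psi,\qquad\Gamma(p)\gtrsim\operatorname{dist}(p)^2.\tag{7}$$

*Conditions 1 and 2.* Along a path write $p^t=p(x_t)$. On an $\eta$-orbit, (5) gives $d(x_t)=O^*(\varepsilon)$ after $O^*(\ln(1/\varepsilon))$ steps. During those steps $p^t$ moves by $O^*(\varepsilon\ln(1/\varepsilon))$. Thereafter, (6) gives
$$\psi(p^{t+1})-\psi(p^t)=\varepsilon\Gamma(p^t)+O^*(\varepsilon^2).$$

Take inner balls of radius $\varepsilon^{1/4}$ about the critical points. Outside them, a step has length $O^*(\varepsilon\operatorname{dist})$ and gains $\gtrsim\varepsilon\operatorname{dist}^2$. A moving step requires $\operatorname{dist}\gtrsim\delta$. So an excursion between visits to inner balls that contains a moving step gains $\gtrsim\delta^2=\varepsilon^{1/4}$. By comparison, $\psi$ varies by only $O^*(\varepsilon^{1/2})$ on an inner ball of doubled radius.

Each such excursion therefore ends at a higher critical point. There are at most $M$ of them, in addition to the initial and final stretches, and each stretch has length $O^*(\varepsilon^{-3/2})$. This proves condition 1.

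At a local maximum, the Hessian has eigenvalues at most $-1/M$, and third derivatives are $O^*(1)$ on $Q$. Since $\psi$ increases outside the inner balls, and by (5), an $\eta$-orbit starting within $O^*(\delta)$ of a local maximum stays within $O^*(\delta)$ of it. All such starting points lie in its well. This proves condition 2.

*Relaxed weights.* Let $H(s,s')$ be the supremum of $\min\psi$ over curves joining $s$ to $s'$. By projection, curves in $Q$ suffice. The claim is that
$$\rho^\eta_{s,s'}\ge2\varepsilon\bigl(\Psi(s)-H(s,s')\bigr)-O^*(\varepsilon\delta).\tag{8}$$

Only paths of relaxed cost $O^*(\varepsilon)$ need be considered. Write their step costs as $D_t=D(x_{t+1}|q_t)$. By Pinsker's inequality and (5), $d(x_t)=O^*(\sqrt\varepsilon)$ after an initial segment on which $\psi$ changes by $O^*(\delta)$. From then on, $\|q_t-\Pi(p^t)\|=O^*(\sqrt\varepsilon)$.

Apply (1) to the linear function of the bits with coefficient vector $u=-2(1-\delta)\varepsilon\nabla\psi(p^t)$. Expanding to second order and using (6) and (7),
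$$\begin{aligned}D_t&\ge u^T(p^{t+1}-p^t)-\varepsilon u^Tb(p^t)-\tfrac12u^TV(p^t)u-O^*(\varepsilon^{5/2})\\&\ge u^T(p^{t+1}-p^t)+2\delta(1-\delta)\varepsilon^2\Gamma(p^t)-O^*(\varepsilon^{5/2}).\end{aligned}$$
If $\operatorname{dist}(p^t)\ge\delta$, the term containing $\Gamma$ is $\gtrsim\varepsilon^{19/8}$ and dominates the error. Also $|p^{t+1}-p^t|^2=O^*(D_t+\varepsilon^2)$. Taylor's formula therefore gives, for such steps,
$$(1+O^*(\varepsilon))D_t\ge2(1-\delta)\varepsilon\bigl(\psi(p^t)-\psi(p^{t+1})\bigr).$$

Sum up to the time at which $\psi$ is least. On entering the $\delta$-neighborhood of a critical point, skip ahead through the last visit to it. There are at most $M$ skips, and each changes $\psi$ by $O^*(\delta)$. Joining the $p^t$ by segments shows that $\min_t\psi(p^t)\le H(s,s')+O^*(\delta)$. This proves (8).

*Steering along a curve.* Let $z$ be a piecewise smooth curve in $Q$ from a critical point $s$ to a local maximum $s'$. Suppose its speed is $O^*(1)$ and its duration is $\tau=O^*(\varepsilon^{-1/12})$. By letting it rest at $s'$, assume that $\tau/\varepsilon$ is an integer. Put $z^t=z(\varepsilon t)$. Let $\theta_t(x)$ be the linear function of the bits with coefficient vector
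$$u=V(\bar p)^{-1}\bigl(z^{t+1}-z^t-\varepsilon b(p)-\varepsilon(p-z^t)\bigr).$$
Here $p=p(x)$, and $\bar p$ is its projection onto $[\mu/8,1-\mu/8]^\ell$. Both $u$ and its Lipschitz constant in $p$ are $O^*(\varepsilon)$, so these tilts are admissible.

On a steered path, (5) gives $d(x_t)=O^*(\delta)$. The tilt adds $V(p)u+O^*(\varepsilon\delta)$ to the bit frequencies and costs $\frac12u^TV(p)u+O^*(\varepsilon^2\delta)$. Hence, as long as $\bar p=p$,
$$p^{t+1}-z^{t+1}=(1-\varepsilon)(p^t-z^t)+O^*(\varepsilon\delta).$$
By induction, $p^t-z^t=O^*(\delta)$ and $\bar p=p$ throughout. The path ends in the well of $s'$. By Jensen's inequality, the price is at most
$$\frac\varepsilon2\int_0^\tau(\dot z-b)^TV^{-1}(\dot z-b)+O^*(\varepsilon\delta\tau).\tag{9}$$

*Choice of curves.* An *ascent* is a finite concatenation of trajectories of $\dot p=b(p)$, joined at critical points and ending at a local maximum. Every point of $Q$ has an ascent, since trajectories converge to critical points and every other critical point emits a trajectory.

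For a local maximum $s$, let $U_s$ be the closure of the set of points of $Q$ having an ascent to $s$. If $U_s\cap U_{s'}\neq\emptyset$, join $s$ and $s'$ by an edge of *height* $h(s,s')=\max_{U_s\cap U_{s'}}\Psi$. Go from $s$ to $s'$ by reversing an ascent to a point arbitrarily near a maximizer, crossing a short segment, and following an ascent to $s'$.

On each of the two ascents, take the portion between the first and last visits to the $\varepsilon^{1/24}$-ball of each critical point in turn. Replace it by a segment traversed in unit time. By (7), the duration becomes $O^*(\varepsilon^{-1/12})$.

The inserted segments contribute $O^*(\varepsilon^{1/12})$ to the integral in (9). The integrand vanishes on the ascent and equals $-4\,d\Psi/dt$ on the reversed ascent. The price is therefore at most
$$2\varepsilon\bigl(\Psi(s)-h(s,s')\bigr)+O^*(\varepsilon^{25/24}).\tag{10}$$
For a critical point $s$ that is not a local maximum, choose one ascent, ending at $s'$, and put $h(s,s')=\Psi(s)$. Then (10) holds for this edge too.

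*Condition 3.* The closed sets $U_s$ cover $Q$, so the graph on local maxima is connected. Take a spanning tree of greatest total height, attach the other critical points by their chosen edges, and direct all edges toward $p^*$. Call the result $t^*$.

If $H(s,s')>y$, the sets $U_\cdot$ cover a curve from $s$ to $s'$ on which $\Psi>y$. Thus $s$ and $s'$ are connected by edges of height greater than $y$. By maximality, they are connected by such edges within $t^*$.

Consequently, for every $y$, any spanning tree has no more edges with $H>y$ than $t^*$ has with $h>y$. Its total $H$ is therefore at most the total height of $t^*$. By (8) and (10), a tributary rooted at $s\ne p^*$ has relaxed weight exceeding the total price of $t^*$ by at least
$$2\varepsilon\bigl(\Psi(p^*)-\Psi(s)\bigr)-O^*(\varepsilon^{25/24})\ge\varepsilon/M\ge\eta.\qquad\square$$

The root found here is nearly optimal when $\mu$ is small. Comparing $p^*$ with the point at distance $\mu$ in each coordinate from a best string gives
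$$f^T\Pi(p^*)\ge\max f-\ell\mu\bigl(1+\ln(2/\mu)\bigr).$$

For examples with $M$ polynomial in $\ell$, fix an objective $f_0$ on $k$ bits and a parameter $\mu_0$ having finite $M$. Divide $\ell$ bits into $k$ equal blocks. Let $f$ be the multilinear extension of $f_0$ evaluated at the block averages, and let $\mu=\mu_0k/\ell$.

For $i,j$ in one block, $|\partial_i\Psi-\partial_j\Psi|\ge8\mu|p_i-p_j|$. On vectors constant in each block, $\Psi$ is the potential of $f_0$. The critical points are therefore those of the $k$-bit problem, with as many local maxima, and $M=\ell^{O(1)}$. Taking $\varepsilon=M^{-a_1}$, every population size above a polynomial in $\ell$ suffices.

## 8. Conclusion

The minimum cost tributary governs populations far smaller than those covered by the original analysis. Three statements have been proved.

1. For a $\kappa$-conditioned heuristic, the steady state concentrates at the root once $r\ge\kappa^{O(1)}(\ln n)^2$.
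2. Vose's hypotheses make $\kappa$ finite, and their uniform versions make it independent of $n$.
3. For the simple genetic algorithm with weak selection and almost any objective, the root is the global maximizer of an explicit potential.

The exponents have not been optimized, and no bound is claimed on the time needed to reach the steady state. For a particular objective, $M$ or $\kappa$ may be exponentially large in the string length. Determining which genetic algorithms with strong selection have polynomial $\kappa$ remains open. By Theorem 6.1, answering that question about the infinite-population model would locate their steady states for polynomial populations.
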